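# Completeness Results for Computing Core and Canonical Characterizations of Nexus of Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The properties shared by some tuples of entities in a knowledge base can be collected in one conjunctive formula. Amendola, Manna and Ricioppo defined a canonical and a minimal (core) formula of this kind. They determined the exact complexity of the associated decision problems, but their bounds for computing the two formulas do not match. We prove completeness results for both tasks under their assumptions of bounded predicate arity and polynomial-time summaries.

Computing the core is complete for exponential time with parallel NP queries. It can be done in polynomial space if and only if PSPACE = NEXP, and in exponential time if and only if EXP = NEXP. Locating a core inside the canonical formula is complete for the variant of this class whose oracle returns witnesses, and the parity of the core's size is $\mathsf P^{\mathsf{NEXP}}$-complete. For boundedly many tuples, the last two results hold one exponential lower. Computing the core is then hard for polynomial time with parallel NP queries, and our matching upper bound uses zero-error randomization. All these lower bounds need only one binary predicate. Finally, for unboundedly many tuples, computing the canonical formula is FPSPACE-complete with two binary predicates, whereas with one its atoms can be recognized in polynomial time.

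## 1 Introduction

People who are shown a few entities can usually say what these have in common. Paris and Rome, for instance, are both crossed by a river. A system that suggests further entities from a knowledge base should be able to give such explanations too, and ideally they should be both complete and short.

Amendola, Manna and Ricioppo [1, 2] call these shared properties *nexus of similarity*. They show that all the nexus of a set of tuples are captured by a *canonical characterization*, and hence by its smallest equivalent, the *core characterization*. They then classify the resulting reasoning tasks in a *general* case, in a *medial* case with boundedly many tuples, and in a tractable *agile* case.

The classification is tight for the intractable decision problems. It has two gaps, which concern the tasks CAN and CORE of actually producing a characterization. In the general case, [1] places these in $F\mathsf{PSPACE}$ and $F\mathsf{EXP}^{\mathsf{NP}}$ respectively, and its lower bound for both is the length of the output. Amendola, Cofone, Manna and Ricioppo [3] later strengthened lower bounds in this case, and report that a gap remains for both tasks.

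This paper closes both gaps in the general case. An example shows a distinction that will matter.

**Example 1.** Let a dataset contain $\mathsf{river}(\mathsf{Paris},\mathsf{Seine})$, $\mathsf{river}(\mathsf{Paris},\mathsf{Bievre})$, $\mathsf{river}(\mathsf{Rome},\mathsf{Tiber})$ and $\mathsf{river}(\mathsf{Rome},\mathsf{Aniene})$, with an atom $\top(c)$ for each entity $c$. The canonical characterization of $\{\langle\mathsf{Paris}\rangle,\langle\mathsf{Rome}\rangle\}$ has one bound variable for each of the four pairs of a Parisian and a Roman river. Its core is $x\leftarrow\mathsf{river}(x,y),\top(x),\top(y)$.

The core is unique up to renaming, but it occurs in the canonical formula in four places. Pointing to one of them also says which rivers witness the shared property. We call this stronger task SUBCORE. ∎

The uniqueness of the core allows us to lower the upper bound for CORE: one round of parallel NP queries suffices. Conversely, a single core can record the answers to exponentially many NP queries, and its location can record their witnesses. Table 1 lists the results. There, ODD asks whether the core has an odd number of atoms.

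| Problem | Case | Bounds from [1] | This paper |
|---|---|---|---|
| CORE | general | in $F\mathsf{EXP}^{\mathsf{NP}}\setminus F\mathsf P^{\mathsf{PH}}$ | $F\mathsf{EXP}^{\mathsf{NP}}_{\parallel}$-complete |
| CORE | medial | in $F\mathsf P^{\mathsf{NP}}$; not in $F\mathsf P$ unless NP = coNP | $F\mathsf P^{\mathsf{NP}}_{\parallel}$-hard; in that class with zero-error randomization |
| SUBCORE | general | in $F\mathsf{EXP}^{\mathsf{NP}}$ | $F\mathsf{EXP}^{\mathsf{NP}}_{\parallel,\mathrm{wit}}$-complete |
| SUBCORE | medial | in $F\mathsf P^{\mathsf{NP}}$ | $F\mathsf P^{\mathsf{NP}}_{\parallel,\mathrm{wit}}$-complete |
| ODD | general | not considered | $\mathsf P^{\mathsf{NEXP}}$-complete |
| ODD | medial | not considered | $\mathsf P^{\mathsf{NP}}_{\parallel}$-complete |
| CAN | general | in $F\mathsf{PSPACE}\setminus F\mathsf P^{\mathsf{PH}}$ | $F\mathsf{PSPACE}$-complete |

*Table 1: Summary of results. Classes and reductions are defined in Section 4.*

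Section 2 recalls the framework and Section 3 fixes the *reasoning tasks*. Section 4 contains the *computational analysis*. Section 5 discusses *related work*, and Section 6 states what remains open. The appendix proves three lemmas.

## 2 Knowledge Modelling

### 2.1 Basics on Relational Structures

We write $[k]$ for $\{1,\dots,k\}$. A *binary structure* over predicates $R_1,\dots,R_k$ consists of a finite nonempty domain and a set of atoms $R_j(a,a')$. A *loop* is a pair $(a,a)$. We write $A\to A'$ if there is a homomorphism from $A$ to $A'$. Connectivity always ignores the direction of atoms.

The *product* $\prod_iA_i$ has the product of the domains as its domain, and an atom holds in it when it holds in every coordinate. Every structure $A$ maps homomorphically to a substructure whose endomorphisms are all bijective. This substructure is unique up to isomorphism and is called a *core* of $A$ [13].

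### 2.2 Selective Knowledge Bases and Formulas

The remaining notions of this section come from [1]. A *dataset* $D$ is a finite nonempty set of atoms over constants that contains $\top(c)$ for each of its constants $c$. A *selective knowledge base* is a pair $\mathcal K=(D,\varsigma)$. The *selector* $\varsigma$ assigns to each tuple $\tau$ of constants of $D$ a dataset $\varsigma(\tau)\subseteq D$, its *summary*, which contains the constants of $\tau$. A *unit* $\mathbf U=\{\tau_1,\dots,\tau_m\}$ is a nonempty set of $n$-ary tuples whose $n\ge1$ *columns* $(\tau_1[l],\dots,\tau_m[l])$ are distinct.

A *formula* $\varphi$ has free variables $x_1,\dots,x_n$ and a set of atoms over variables and constants. Its size $|\varphi|$ is the number of its atoms. Homomorphisms between formulas fix constants and map the $l$-th free variable to the $l$-th free variable. Two formulas are *equivalent* if each maps to the other. They are *isomorphic* if they differ by a renaming of variables.

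### 2.3 Canonical and Core Characterizations

The formula $\mathit{can}(\mathbf U,\mathcal K)$ is built as follows.

1. Take the product of $\varsigma(\tau_1),\dots,\varsigma(\tau_m)$. Its terms are sequences $\mathbf s$ of $m$ constants.
2. Replace each column $\mathbf s$ of $\mathbf U$ by a free variable $x_{\mathbf s}$, each other sequence of the form $(c,\dots,c)$ by $c$, and each remaining sequence by a bound variable $y_{\mathbf s}$.
3. Add the *clones*: atoms obtained by writing $c$ for some occurrences of free variables $x_{c,\dots,c}$.
4. Discard the atoms that are not connected to a free variable.

If predicates have arity at most $\omega$, the result has at most $2^\omega|D|^m$ atoms. The formula $\mathit{core}(\mathbf U,\mathcal K)$ is an equivalent formula of least size, and is unique up to isomorphism.

A *fold* is the image of $\mathit{can}(\mathbf U,\mathcal K)$ under one of its endomorphisms. Folds are equivalent to $\mathit{can}(\mathbf U,\mathcal K)$, and those of least size are isomorphic to $\mathit{core}(\mathbf U,\mathcal K)$.

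**Remark 1.** Let $D$ be the union of $m\ge2$ datasets $D_i$ with disjoint domains. Let $\varsigma$ always return $D$, and let $\tau_i=\langle a_i\rangle$ with $a_i$ in $D_i$. Along a walk from $(a_1,\dots,a_m)$, the $i$-th coordinate stays in $D_i$. Hence $\mathit{can}(\mathbf U,\mathcal K)$ is the connected component of $(a_1,\dots,a_m)$ in $\prod_iD_i$, and all its terms are variables.

## 3 Key Reasoning Tasks

| Problem | Input | Task |
|---|---|---|
| CAN | $\mathcal K,\mathbf U$ | output $\mathit{can}(\mathbf U,\mathcal K)$ |
| ATOM | $\mathcal K,\mathbf U,\alpha$ | is $\alpha$ an atom of $\mathit{can}(\mathbf U,\mathcal K)$? |
| CORE | $\mathcal K,\mathbf U$ | output any formula isomorphic to $\mathit{core}(\mathbf U,\mathcal K)$ |
| SUBCORE | $\mathcal K,\mathbf U$ | output such a formula that is a subformula of $\mathit{can}(\mathbf U,\mathcal K)$ |
| ODD | $\mathcal K,\mathbf U$ | is the size of $\mathit{core}(\mathbf U,\mathcal K)$ odd? |

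*Table 2: Reasoning tasks. Algorithm 3 of [1] solves SUBCORE, and therefore CORE.*

As in [1], the *general* case assumes that $\omega$ is bounded and that $\varsigma$ runs in polynomial time. The *medial* case also bounds $|\mathbf U|$. Thus $\mathit{can}(\mathbf U,\mathcal K)$ can be built in exponential and in polynomial time, respectively.

An input is *plain* if its unit is unary, its selector always returns the whole dataset, and its only predicate besides $\top$ is a single binary one.

## 4 Computational Analysis

We refer to upper and lower bounds as UBs and LBs.

### Elements of Complexity Theory

A machine with *parallel* NP queries writes one list of propositional formulas, learns which of them are satisfiable, and continues without further queries. The classes $F\mathsf P^{\mathsf{NP}}_\parallel$ and $F\mathsf{EXP}^{\mathsf{NP}}_\parallel$ contain the search problems that such machines solve in polynomial time and in time $2^{\mathrm{poly}}$, respectively. The class of languages corresponding to the former is $\mathsf P^{\mathsf{NP}}_\parallel$.

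The subscript "wit" means that the oracle also returns a satisfying assignment for each satisfiable formula. The output must be correct whichever assignments are returned. The class $F\mathsf{PSPACE}$ allows polynomial work space and a write-only output tape.

A *reduction* between search problems maps an input $w$ in polynomial time to one input of the target problem. From any solution $\psi$ of that input, a *decoder* computes a solution for $w$ in time polynomial in the lengths of $w$ and $\psi$. For languages we use polynomial-time many-one reductions. For CAN we use a stricter notion, given in Theorem 4.

We need two published results.

* **Canonical forms** (Babai [4]). In time $2^{(\log N)^{O(1)}}$ one can map each $N$-vertex graph to an isomorphic graph on $[N]$, so that isomorphic graphs have the same image.
* **Isolation** (Mulmuley, Vazirani and Vazirani [18]). Give the elements of an $N$-element set independent uniform weights from $[2N]$. Any fixed nonempty family of subsets has a unique member of least weight with probability at least $1/2$.

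### Two Gadgets

The first gadget transfers the core of an arbitrary product to a plain input, with exact control of its size and location.

**Lemma 1.** *Let $A_1,\dots,A_m$, with $m\ge2$, be binary structures over $k\ge2$ predicates. Let $C$ be a core of their product, with $n_C$ elements and $e_C$ atoms. From the $A_i$ one can build in polynomial time a plain input $(\mathcal K,\mathbf U)$ with $|\mathbf U|=m$ such that:*

1. *$|\mathit{core}(\mathbf U,\mathcal K)|=(2k+2)\,n_C+(6k-1)\,e_C+12k-1$;*
2. *from any solution of CORE, a copy of $C$ is computable in polynomial time;*
3. *from any solution of SUBCORE, a copy of $C$ and a homomorphism from it to each $A_i$ are computable in polynomial time.*

The second gadget places many computations side by side. Fix a deterministic polynomial-time machine $V$. Given a string $w$ and $b\ge1$ with $2^b\ge|w|$, call $j\in\{0,1\}^b$ *positive* if $V$ accepts $\#w\#j\#y$ for some $y\in\{0,1\}^{2^b}$. Such a $y$ is a *witness* for $j$.

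**Lemma 2.** *In time polynomial in $|w|+b$ one can build binary structures $Y_1,\dots,Y_d$ on $\{0,1\}$, with $b<d=O(b)$, and a binary structure $T$ with no empty relation, such that $X=\prod_iY_i$ has the following properties. We call the elements of $X$ addresses.*

1. *For $i\in[d]$ and $\beta\in\{0,1\}$, a predicate $\mathsf{bit}_{i,\beta}$ holds in $X$ exactly on the loops $(u,u)$ with $u[i]=\beta$. In $T$ it holds exactly on all loops.*
2. *The connected components of $X$ are the substructures $X_j$ on the addresses with prefix $j\in\{0,1\}^b$. They all have the same number of atoms.*
3. *$X_j\to T$ if and only if $j$ is positive. Any such homomorphism yields a witness in time polynomial in $2^b$.*

In the general case we take $b$ polynomial in $|w|$ and apply Lemma 1 to $Y_1,\dots,Y_d,T$. In the medial case we take $b=O(\log|w|)$. Then $X$ has polynomial size, and we apply Lemma 1 to the two structures $X$ and $T$.

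The next proposition shows how the core of $X\times T$ answers all the questions at once.

**Proposition 1.** *Let $C$ be a core of $X\times T$. The $\mathsf{bit}$ predicates assign one address to each element of $C$, and every address occurs. An index $j$ is positive if and only if each address of $X_j$ occurs exactly once in $C$. In that case, sending each address to its element is a homomorphism $X_j\to C$.*

*Proof.* Take $C\subseteq X\times T$ and a homomorphism $g:X\times T\to C$. It is onto, since its restriction to $C$ is bijective. The element $(u,t)$ has address $u$, and homomorphisms preserve addresses. This gives the first claim.

Suppose that each address $u$ of $X_j$ belongs to exactly one element $\eta(u)$ of $C$. Given an atom $R(u,v)$ of $X_j$, choose an atom $R(t,t')$ of $T$. Then $g$ maps $R((u,t),(v,t'))$ to $R(\eta(u),\eta(v))$. So $\eta$ is a homomorphism $X_j\to C$. Since $C\to T$, the index $j$ is positive.

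Conversely, let $h:X_j\to T$ be a homomorphism. Let $f$ send $(u,t)$ to $(u,h(u))$ on $X_j\times T$, and let it be the identity elsewhere. Then $f$ is an endomorphism of $X\times T$. Hence $g\circ f$ restricts to an endomorphism of $C$, which must be injective. But it identifies all elements that share an address of $X_j$. ∎

### Core Characterizations

We can now state the main result.

**Theorem 1.** *In the general case, CORE is $F\mathsf{EXP}^{\mathsf{NP}}_\parallel$-complete and SUBCORE is $F\mathsf{EXP}^{\mathsf{NP}}_{\parallel,\mathrm{wit}}$-complete. Moreover, one can select a solution of CORE for each input so that its $j$-th symbol, for $j$ given in binary, is computable in polynomial time with an NEXP oracle. The LBs hold for plain inputs.*

*Proof.* (UBs) For SUBCORE, build $\mathit{can}(\mathbf U,\mathcal K)$. For every $k$ up to its size, ask for a fold with at most $k$ atoms. By the Cook–Levin theorem, these are NP queries of exponential length. Output the witness returned for the least feasible $k$.

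For CORE there are no witnesses, and the answers to different queries might refer to different folds. We make them agree by using canonical forms.

Encode a fold $\psi$ as a graph with a vertex for each term, each atom and each argument occurrence. Join each occurrence to its atom and to its term. Colour the vertices with positive integers, using a separate colour for each predicate, constant, free variable and argument position, and one further colour for all bound variables. The numbering of the colours depends only on $(\mathcal K,\mathbf U)$.

Replace each colour $c$ by $c+1$ pendant leaves. The added leaves are exactly the vertices of degree one, so the colours can be recovered. Compute the canonical form of this graph and decode it, naming bound variables and ordering atoms by their vertex numbers. The resulting string $\mathit{cf}(\psi)$ is a formula isomorphic to $\psi$, and isomorphic folds give the same string.

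The graph has size $2^{\mathrm{poly}}$, and a quasipolynomial function of $2^{\mathrm{poly}}$ is again $2^{\mathrm{poly}}$. So the following question, with $k$ and $j$ in binary, is in NEXP:

> Is there a fold $\psi$ with exactly $k$ atoms such that the $j$-th symbol of $\mathit{cf}(\psi)$ is $\beta$?

Let $k^*$ be the least size of a fold. All folds of size $k^*$ are isomorphic, so the answers for $k=k^*$ spell out one solution of CORE.

An exponential-time machine can ask the question for all $k,j,\beta$ in parallel, as NP queries of exponential length. It recognizes $k^*$ as the least $k$ with a positive answer. A polynomial-time machine with an NEXP oracle can instead find $k^*$ by binary search, asking whether some fold has at most $k$ atoms. It can then obtain any single symbol.

(LBs) Let $M$ be a machine with parallel NP queries that runs in time $2^b$, where $b\ge|w|$ is polynomial in $|w|$. On input $\#w\#j\#y$, let $V$ simulate $M$ for at most $2^{|j|}$ steps and accept if the $j$-th query exists and a prefix of $y$ satisfies it. We let $V$ reject at once unless $|y|=2^{|j|}$, so it runs in polynomial time. The positive indices are exactly the satisfiable queries.

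Apply Lemma 2, and then Lemma 1, to obtain a plain input. From any solution of CORE, the decoder recovers a core $C$ of $X\times T$. By Proposition 1, it finds all positive indices by counting the elements with each address. It then completes the run of $M$.

From a solution of SUBCORE, the decoder also recovers a homomorphism $C\to T$. For each positive $j$, it composes this with the homomorphism $X_j\to C$ of Proposition 1 and obtains a witness. So it can complete the run of $M$ even if $M$ uses a witness oracle.

The decoding time is polynomial in $2^b$ and the length of the solution. By Lemma 1(1), every solution has at least $n_C\ge2^b$ atoms, so the decoder runs in polynomial time. ∎

In the medial case, a quasipolynomial canonical form is too slow. We replace it by isolation.

**Theorem 2.** *In the medial case:*

1. *SUBCORE is $F\mathsf P^{\mathsf{NP}}_{\parallel,\mathrm{wit}}$-complete.*
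2. *A single-valued function reduces to CORE if and only if it belongs to $F\mathsf P^{\mathsf{NP}}_\parallel$. In particular, CORE is $F\mathsf P^{\mathsf{NP}}_\parallel$-hard.*
3. *CORE is solved by a randomized polynomial-time machine with parallel NP queries that never errs and reports failure with probability at most $1/2$.*

*The LBs hold for plain inputs with $|\mathbf U|=2$.*

*Proof.* (UBs) The algorithm for SUBCORE in Theorem 1 now runs in polynomial time.

Suppose that a function $f$ reduces to CORE. For all $k,j,\beta$, ask whether the decoder, run with its time bound on some fold with $k$ atoms, prints $\beta$ at position $j$. Also ask which sizes of folds exist. For the least size, every fold is a solution, so the answers spell out $f(w)$.

For (3), give random weights to the atoms of $\mathit{can}(\mathbf U,\mathcal K)$ as in the isolation lemma. For all $k$, $W$ and atoms $\alpha$, ask whether some fold of size $k$ and weight $W$ contains $\alpha$. Take the lexicographically least pair $(k,W)$ with a positive answer, and collect its atoms $\alpha$. If there are exactly $k$ of them, they form a fold of least size, which we output. Otherwise we report failure. By isolation, applied to the folds of least size, we succeed with probability at least $1/2$.

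(LBs) Repeat the reduction of Theorem 1 with $b=O(\log|w|)$ and the two factors $X$ and $T$. ∎

The hardness does not depend on reading a long output. One bit of information about the core is already hard to obtain.

**Theorem 3.** *ODD is $\mathsf P^{\mathsf{NEXP}}$-complete in the general case and $\mathsf P^{\mathsf{NP}}_\parallel$-complete in the medial case. The LBs hold for plain inputs, with $|\mathbf U|=2$ in the medial case.*

*Proof.* (UBs) Find the least size of a fold, by binary search in the general case and by parallel queries in the medial case.

(LBs) Let $M$ be a polynomial-time oracle machine of the relevant kind. We may assume that its number of queries depends only on $|w|$. Call a string $a$ of answers *sound* if, in the run with answers $a$, every query answered 1 belongs to the oracle. Let $\mathit{rank}(a)$ be the binary value of $a$ in the general case, and its number of ones in the medial case. In either case, the true answer string is the unique sound string of greatest rank.

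Put $\mathit{val}(a)=2\,\mathit{rank}(a)+\mathit{out}(a)$, where $\mathit{out}(a)$ is 1 if the run accepts and 0 otherwise. Let $V$ check that $y$ encodes a string $a$ with certificates of its soundness, and that $1\le j\le\mathit{val}(a)$. A polynomial $b$ suffices in the general case, and a logarithmic one in the medial case. The number of positive indices is the greatest value of a sound string. It is therefore odd if and only if $M$ accepts $w$.

Apply Lemma 2, and let $\kappa$ be the number of atoms of each $X_j$. We may assume that $\kappa$ is odd. Otherwise, add a predicate that holds on the loops at the addresses $j0\cdots0$ and on all loops of $T$. Call the predicates introduced so far *old*.

Extend $T$ to $T^+$ by an element $*$ with a loop in every old predicate. For each $t$ in $T$, add a new predicate that holds on all loops of $X$ and, in $T^+$, only on $(t,t)$. We claim that a core of $X\times T^+$ is

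$$C=(X\times T)\ \cup\bigcup_{j\text{ not positive}}(X_j\times\{*\}).$$

For positive $j$, the part $X_j\times\{*\}$ maps into $X_j\times T$, so $X\times T^+\to C$. An endomorphism of $C$ preserves addresses, and the new predicates force it to fix $X\times T$ pointwise. Each remaining part $X_j\times\{*\}$ is connected, and no atom links $*$ to $T$. So this part is either fixed pointwise or mapped entirely into $X_j\times T$. The latter would give $X_j\to T$, which is impossible. This proves the claim.

Let $e_0$ be the number of atoms of $X\times T$ in the extended signature. We may assume that $e_0$ is odd. Otherwise, add one more new predicate that holds on one loop of $X$ and one loop of $T$, which does not affect the claim. All added relations on $X$ are products of relations on the $Y_i$. Both $\kappa$ and $e_0$ are computable in polynomial time from the sizes of the relations in the factors.

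Now apply Lemma 1 with $T^+$ in place of $T$. If $p$ indices are positive, then

$$|\mathit{core}(\mathbf U,\mathcal K)|\equiv e_C+1=e_0+\kappa(2^b-p)+1\equiv p\pmod 2.$$

So the core has odd size if and only if $M$ accepts $w$. ∎

**Corollary 1.** *In the general case:*

1. *CORE is in $F\mathsf{PSPACE}$ if and only if $\mathsf{PSPACE}=\mathsf{NEXP}$.*
2. *CORE is in $F\mathsf{EXP}$ if and only if $\mathsf{EXP}=\mathsf{NEXP}$.*
3. *CORE is not $F\mathsf{EXP}^{\mathsf{NP}}$-hard unless $\mathsf{EXP}^{\mathsf{NP}}=\mathsf P^{\mathsf{NEXP}}$.*

*Proof.* An algorithm for CORE decides ODD within the same resources, by counting atoms as they are printed. With Theorem 3, this gives "only if" in (1) and (2). Conversely, either equality places $\mathsf P^{\mathsf{NEXP}}$ in the corresponding deterministic class. The solution selected in Theorem 1 can then be printed symbol by symbol.

For (3), suppose that a language reduces to CORE. Find $k^*$ by binary search, and ask the NEXP oracle whether the decoder accepts some fold of size $k^*$. This places the language in $\mathsf P^{\mathsf{NEXP}}$, which is contained in $\mathsf{EXP}^{\mathsf{NP}}$. ∎

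### Canonical Characterizations

A decoder that reads an exponentially long output could compute any $F\mathsf{PSPACE}$ function unaided. For CAN we therefore require each output symbol to be given by the presence of one atom.

**Theorem 4.** *In the general case, ATOM is PSPACE-complete and CAN is $F\mathsf{PSPACE}$-complete in the following sense. For each $f\in F\mathsf{PSPACE}$ there are polynomial-time maps $w\mapsto(\mathcal K,\mathbf U)$ and $(w,j,\beta)\mapsto\alpha$ such that the $j$-th symbol of $f(w)$ is $\beta$ if and only if $\alpha$ is an atom of $\mathit{can}(\mathbf U,\mathcal K)$. The LBs hold for unary units, the selector that returns the whole dataset, and two binary predicates.*

*Proof.* (UBs) CAN is in $F\mathsf{PSPACE}$ by [1, Theorem 4]. Hence ATOM is in PSPACE.

(LBs) Whether the $j$-th symbol of $f(w)$ is $\beta$ is decided by a deterministic one-tape machine in space $s$, polynomial in $|w|$. We may assume that it has a unique accepting configuration $c^*$, which is not initial and has no successor.

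View a configuration as a tuple with $m=s+2$ coordinates: the state, the head position and the tape symbols. An *instruction* is a transition together with a head position. It acts by a partial function on each coordinate, and it applies exactly when all these functions are defined. Number the instructions $1,\dots,k$.

Let $D_i$ have its own constants $(a,\ell)$, where $a$ is a possible value of coordinate $i$ and $\ell\in[k]$. Besides the $\top$ atoms, it contains:

* $\mathsf{next}((a,\ell),(a,\ell+1))$ for $\ell<k$;
* $\mathsf{step}((a,\ell),(a',\ell))$ whenever instruction $\ell$ sends $a$ to $a'$ in coordinate $i$.

Use Remark 1 with $a_i=(c^*[i],1)$. Along a walk from $(a_1,\dots,a_m)$, all coordinates keep a common index $\ell$. So the variables of $\mathit{can}(\mathbf U,\mathcal K)$ correspond to the pairs $(c,\ell)$ such that $c$ is connected to $c^*$ in the undirected configuration graph.

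By determinism, these configurations are exactly those whose run reaches $c^*$. Take $\alpha=\top(y_{\mathbf s})$, where $\mathbf s$ represents the initial configuration on $(w,j,\beta)$ with index 1. ∎

One binary predicate was enough for all the lower bounds on cores. Here it is not enough, unless P = PSPACE.

**Lemma 3.** *Given digraphs $G_1,\dots,G_m$ and two vertices of their product, one can decide in polynomial time whether the vertices are weakly connected. The number $m$ is part of the input.*

**Theorem 5.** *In the general case, ATOM is in P for datasets with one binary predicate and otherwise only unary predicates. Units may have any arity.*

*Proof.* Whether $\alpha$ is produced by steps 1–3 of Section 2.3 can be checked coordinatewise. It remains to decide whether a term of $\alpha$ is connected to a free variable. Let $G_i$ be the digraph of $\varsigma(\tau_i)$, and let $G=\prod_iG_i$.

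Undoing clones maps walks to walks. So the term that replaces $\mathbf s$ in step 2 is connected to a free variable exactly when $\mathbf s$ is weakly connected in $G$ to a column of $\mathbf U$. Lemma 3 decides this.

A constant $c$ introduced by cloning is connected to a free variable exactly when $(c,\dots,c)$ is incident to an arc of $G$. Indeed, cloning that end of the arc makes $c$ adjacent to $x_{c,\dots,c}$ or to one of its neighbours. Without such an arc, $c$ occurs only in unary atoms. Finally, such an arc exists if and only if $c$ has an outgoing arc in every $G_i$ or an incoming arc in every $G_i$. ∎

## 5 Related Work

### 5.1 Characterizations, Products and Cores

The closest work is that of Amendola et al. [1–3], discussed in Section 1. The NEXP-hardness of deciding whether a product maps to a given structure is due to Willard [21]. Ten Cate and Dalmau [6] extended it to a single binary relation.

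Two of our constructions start from [6]. Lemma 2 uses their representation of a grid by two-element factors, with an index and address predicates added. Lemma 1 adapts their encoding of tuples by directed paths, including their auxiliary path for unsynchronized vertices. Their encoding preserves the existence of one homomorphism. Ours also preserves the core, its size and its location.

Ten Cate, Dalmau, Funk and Lutz [7] study most-specific fitting queries, a constant-free counterpart of characterizations, and classify their verification problem. For explicit structures, recognizing cores is coNP-complete [13], and checking that a given substructure is the core is DP-complete [10]. Naserasr and Pujol [19] construct products that are large cores. These works concern decision problems or size bounds. They do not give completeness for the search problems considered here.

### 5.2 Additional Related Topics and Techniques

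Witness oracles and the associated optimization problems were studied by Buss, Krajíček and Takeuti [5] and by Chen and Toda [9]. The use of sound answer strings in Theorem 3 follows Krentel [17] and Wagner [20]. Determining an extremal count before asking a final question is the census technique of Hemachandra [14]. The reduction in Theorem 4 is in the style of Kozen's reduction for automata intersection [16].

Impagliazzo and Tardos [15] gave an oracle relative to which exponential-time decision problems are easy while the corresponding search problems are not. So Corollary 1(2) is not an instance of a generic search-to-decision argument. It uses the uniqueness of cores together with Babai's theorem.

Chen and Chen [8] characterize when a whole product of digraphs is weakly connected. Lemma 3 concerns two given vertices. Its first step is the known discrete mountain-climbing argument, which for oriented paths goes back to Häggkvist, Hell, Miller and Neumann-Lara [12].

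## 6 Discussion and Conclusion

In the general case, both functional tasks of [1] are now complete for standard kinds of complexity classes. The results also quantify the cost of minimization. On plain inputs, each atom of the canonical characterization can be recognized in polynomial time, while even the parity of the core's size is $\mathsf P^{\mathsf{NEXP}}$-complete.

Babai's theorem is used only in the upper bounds for CORE in Theorem 1 and in the "if" directions of Corollary 1. None of the other results depends on it.

One point remains open. In the medial case, we have not proved that CORE belongs to $F\mathsf P^{\mathsf{NP}}_\parallel$ deterministically. By the proof of Theorem 1, this would follow from a polynomial-time canonical form for graphs.

## Appendix: Gadgets and Lemmas

### A.1 Proof of Lemma 1

Put $L=2k$. For a binary structure $A$, the *entries* are the elements of $A$ and a fresh symbol $0$. Each atom $R_j(a,a')$ gives a *row*: the sequence of $L$ entries with $a,a'$ in positions $2j-1,2j$ and $0$ elsewhere. The all-zero sequence is one further row, the *null row*.

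The rooted digraph $F(A)$ has these vertices:

* two *sources* $r$ and $r'$, where $r$ is the root;
* the entries;
* a *cell* $(t,\ell)$ for each row $t$ and each $\ell\in[L]$;
* *drains* $z_1,\dots,z_{L-1}$.

We call $\ell$ the *position* of $(t,\ell)$ and of $z_\ell$. For all elements $a$, entries $c$, rows $t$ and applicable $\ell$, the arcs are

$$r\to a,\qquad r'\to c,\qquad t[\ell]\to(t,\ell),\qquad(t,\ell)\to(t,\ell+1),\qquad c\to z_\ell,\qquad z_\ell\to z_{\ell+1}.$$

This digraph is connected. A homomorphism $h:A\to A'$ induces a homomorphism $F(h):F(A)\to F(A')$. It applies $h$ to elements and rows, and it fixes $0$, the sources and the drains.

**Step 1: every root-preserving homomorphism $g:F(A)\to F(A')$ has the form $F(h)$.**

The directed paths with $L+2$ vertices consist of a source, an entry and all the cells of one row. Every row lies on such a path starting at $r'$. Hence $g$ maps $r'$ to a source, entries to entries, and each row $t$ cell by cell to a row $g(t)$. Since $g(r)=r$, it maps elements to elements.

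The only entry with an arc to a cell $(t,\ell)$ is $t[\ell]$. Therefore $g(t)[\ell]=g(t[\ell])$. The image of the null row is thus a constant row. Since $k\ge2$, every row contains $0$, and so $g(0)=0$. It follows that $g(r')=r'$, and that the restriction $h$ of $g$ to the elements preserves atoms.

The image of a drain has arcs from $0$ and from an element, so it is a drain. The path of $L-1$ drains must then be fixed pointwise. Thus $g=F(h)$.

**Step 2: for $A=\prod_iA_i$, there are root-preserving homomorphisms in both directions between $F(A)$ and $\prod_iF(A_i)$.**

The projections of $A$ induce a homomorphism $F(A)\to\prod_iF(A_i)$.

For the converse, let $\mathbf c$ be a tuple of entries. Put $\overline{\mathbf c}=\mathbf c$ if no coordinate is $0$, and $\overline{\mathbf c}=0$ otherwise. For a tuple $\mathbf t$ of rows, define $\overline{\mathbf t}$ by applying this operation at each position. If all the $t_i$ come from atoms with the same predicate, then $\overline{\mathbf t}$ is the row of the product atom. Otherwise it is the null row.

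Define $\pi(\mathbf v)$ according to the type of $\mathbf v$.

1. *Some coordinate is a source.* Put $\pi(\mathbf v)=r$ if all coordinates are roots, and $\pi(\mathbf v)=r'$ otherwise.
2. *No coordinate is a source, and some coordinate is an entry.* Let $c_i=v_i$ if $v_i$ is an entry. Let $c_i=t[\ell+1]$ if $v_i=(t,\ell)$ with $\ell<L$. Let $c_i=0$ otherwise. Put $\pi(\mathbf v)=\overline{\mathbf c}$.
3. *All coordinates are cells $(t_i,\ell)$ with the same $\ell$.* Put $\pi(\mathbf v)=(\overline{\mathbf t},\ell)$.
4. *Otherwise.* All coordinates are cells or drains. Their least position $\ell$ is less than $L$. Put $\pi(\mathbf v)=z_\ell$.

Consider an arc $\mathbf v\to\mathbf v'$.

If $\mathbf v$ has type 1, then $\mathbf v'$ has type 2, so $\pi(\mathbf v')$ is an entry. It is an element when all coordinates of $\mathbf v$ are roots. So the arc is preserved.

If $\mathbf v$ has type 2, then $\mathbf v'$ has type 3 or 4. In the latter case, the arc maps to an arc from an entry to a drain. In the former, $v_i'=(t_i,\ell)$, so $v_i$ is $t_i[\ell]$ or $(t_i,\ell-1)$. Either way $c_i=t_i[\ell]$. Hence $\pi(\mathbf v)=\overline{\mathbf t}[\ell]$, which has an arc to $(\overline{\mathbf t},\ell)$.

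If $\mathbf v$ has type 3 or 4, every coordinate advances one position along its own path. Then $\mathbf v'$ has the same type, and $\pi$ also advances one position. So $\pi$ is a homomorphism.

**Step 3: the input and its core.**

Let $D$ be the disjoint union of the $F(A_i)$, written with one binary predicate and closed under $\top$. Let $\varsigma$ always return $D$, and let $\mathbf U$ consist of the $m$ roots. By Remark 1, $\mathit{can}(\mathbf U,\mathcal K)$ is the component of the root in $\prod_iF(A_i)$.

Since $F(A)$ is connected, Step 2 shows that this component is equivalent to $F(A)$, and hence to $F(C)$. By Step 1, all root-preserving endomorphisms of $F(C)$ are bijective. So the formula of $F(C)$, with a $\top$ atom for each vertex, maps injectively into every equivalent formula. It is therefore $\mathit{core}(\mathbf U,\mathcal K)$.

The digraph $F(C)$ has $n_C+Le_C+2L+2$ vertices and $(L+1)n_C+(2L-1)e_C+4L-3$ arcs. Adding these numbers gives (1).

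**Step 4: decoding.**

In any copy of $F(C)$, the elements of $C$ are the out-neighbours of the root. The rows are the last $L$ vertices of the directed paths with $L+2$ vertices. Cells and drains have out-degree at most one, so these paths can be listed from their first three vertices. The atom $R_j(a,a')$ holds exactly when $a$ and $a'$ have arcs to cells $2j-1$ and $2j$ of a common row. This proves (2).

If the copy is a subformula of $\mathit{can}(\mathbf U,\mathcal K)$, the $i$-th coordinates of the subscripts of its variables define a root-preserving homomorphism $F(C)\to F(A_i)$. By Step 1, this restricts to a homomorphism $C\to A_i$. This proves (3). ∎

### A.2 Proof of Lemma 2

We may assume that $V$ has one tape, never moves left of cell 0, and repeats its halting configuration forever. Choose $q=O(b)$ such that the inputs $\#w\#j\#y$ fit in $2^q$ cells, and such that $V$ stays within these cells and halts in fewer than $2^q$ steps.

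Write configurations as strings over a fixed alphabet, with the state attached to the scanned symbol. The next symbol of a cell is a fixed function $\delta$ of the symbols in that cell and its two neighbours, with blanks beyond both ends. The elements of $T$, called *tiles*, are the triples (left, middle, right) of symbols that do not carry the rejecting state.

An address consists of $j$, a $q$-bit time and a $q$-bit cell number, so $d=b+2q$. We specify each relation of $X$ as a product of $d$ relations on $\{0,1\}$, which defines the $Y_i$.

*Successor predicates.* For each $\ell\in[q]$, one predicate changes the last $\ell$ bits of the cell number from $01^{\ell-1}$ to $10^{\ell-1}$ and leaves all other bits unchanged. In $T$ it relates each tile $(\sigma_1,\sigma_2,\sigma_3)$ to every tile $(\sigma_2,\sigma_3,\sigma_4)$. Another predicate acts in the same way on the time. In $T$ it relates each tile $t$ to every tile with middle symbol $\delta(t)$.

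*Loop predicates.* A *subcube* is a set of addresses obtained by fixing some bits. For a subcube $Q$ and a nonempty set $Z$ of tiles, we can introduce a predicate that holds on the loops of $Q$ in $X$ and on the loops of $Z$ in $T$. It forces a homomorphism to map $Q$ into $Z$. We use such predicates for $\mathsf{bit}_{i,\beta}$, with $Z$ the set of all tiles, and for the following conditions.

* The left symbol in the first cell and the right symbol in the last cell are blank.
* At time 0, the cells holding $w$ and the three separators have the prescribed middle symbols, with the initial state in cell 0.
* For $i\in[b]$ and $\beta\in\{0,1\}$: if $j[i]=\beta$, then the cell holding $j[i]$ has middle symbol $\beta$ at time 0.
* At time 0, the middle symbols are bits in the cells holding $y$, and blanks in all later cells.

The last condition concerns two intervals of cell numbers, each a union of at most $2q$ subcubes. So the construction takes polynomial time. No relation of $T$ is empty, since the all-blank tile satisfies both kinds of successor predicate with itself. Property (1) holds by definition.

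The successor predicates connect each $X_j$, and no atom changes $j$. The predicates that depend on $j$ come in pairs, for $\beta=0$ and $\beta=1$, and each pair contributes equally to every $X_j$. This gives (2).

Consider a homomorphism $X_j\to T$. At time 0, its middle symbols form the initial configuration on $\#w\#j\#y$ for some $y$, which can be read off. The outer symbols of each tile agree with the neighbouring cells. By induction, the middle symbols at each time form the corresponding configuration of $V$. No tile carries the rejecting state, so $V$ accepts. Conversely, the triples of an accepting run define a homomorphism. This gives (3). ∎

### A.3 Proof of Lemma 3

Let $G=\prod_iG_i$, and let $N$ bound the number of vertices of each $G_i$. For a digraph $H$ and an interval $J\subseteq\mathbb Z$, let $H[J]$ be the undirected graph on $V(H)\times J$ that joins $(u,h)$ to $(v,h+1)$ for each arc $u\to v$. We call the second component the *height*. Vertices $\mathbf a,\mathbf b$ are weakly connected in $G$ if and only if $G[\mathbb Z]$ connects $(\mathbf a,0)$ to $(\mathbf b,h)$ for some $h$.

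**Step 1: if each $G_i[p..q]$ connects $(u_i,p)$ to $(v_i,q)$, then $G[p..q]$ connects $(\mathbf u,p)$ to $(\mathbf v,q)$.**

The case $p=q$ is trivial. By induction it suffices to treat two factors, each with a fixed walk. Form a graph whose vertices are the pairs of positions on the two walks that have equal height. Two pairs are adjacent if both positions differ by one.

The degree of a pair is $\mu\mu'+\nu\nu'$, where $\mu,\mu'$ count the neighbouring positions above and $\nu,\nu'$ those below. If both positions are interior, then $\mu+\nu=\mu'+\nu'=2$, so the degree is even. If exactly one is an endpoint, the height is $p$ or $q$ and the degree is two. So the pair of starts and the pair of ends are the only vertices of odd degree. They lie in the same component, which gives the required walk.

**Step 2: the interval $I(\mathbf a)$ of heights reachable from $(\mathbf a,0)$ in $G[\mathbb Z]$ is computable in polynomial time.**

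Let $J$ be an interval containing 0. Call a finite end of $J$ *blocked* if, for some $i$, no walk from $(a_i,0)$ in $G_i[\mathbb Z]$ makes its first exit from $J$ through that end. If all finite ends of $J$ are blocked, then $I(\mathbf a)\subseteq J$, because walks in the product project to walks in the factors.

Conversely, suppose that $J\subseteq I(\mathbf a)$ and that the two intervals share a finite end, say the upper end $q$. We show that this end is blocked. Otherwise each factor has a walk from $(a_i,0)$ to height $q+1$ within $J\cup\{q+1\}$. Let $p$ be the least height on these walks. Stop a walk from $(\mathbf a,0)$ in $G[\mathbb Z]$ at its first visit to height $p$, say at $(\mathbf u,p)$. This walk stays in $[p..q]$. So in each factor, $(u_i,p)$ reaches height $q+1$ within $[p..q+1]$. Step 1 gives $q+1\in I(\mathbf a)$, a contradiction.

Next, if $N\in I(\mathbf a)$, then $I(\mathbf a)$ is unbounded above. Indeed, project a walk that reaches height $N$ to any factor. Two of its first visits to the heights $0,\dots,N$ use the same vertex. Repeating the segment between them climbs forever, without going below the original walk. So a finite upper end of $I(\mathbf a)$ could not be blocked. The same argument applies to $-N$.

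Start with $J=\{0\}$, and repeatedly extend $J$ by one at an unblocked end. When an end reaches $\pm N$, move it to $\pm\infty$. The facts above show that this process stays within $I(\mathbf a)$ and stops at $I(\mathbf a)$ after at most $2N$ extensions. Each test is a reachability question for a one-counter automaton, which is a special case of pushdown reachability and is decidable in polynomial time [11].

**Step 3: $G[\mathbb Z]$ connects $(\mathbf a,0)$ to $(\mathbf b,h)$ if and only if $I(\mathbf a)=I(\mathbf b)+h$ and each $G_i[I(\mathbf a)]$ connects $(a_i,0)$ to $(b_i,h)$.**

Necessity is immediate. For sufficiency, put $I=I(\mathbf a)$ and fix connecting walks in the factors.

There is $p_0\in I$ such that $(\mathbf b,h)$ reaches every height $q\ge h$ of $I$ within $G[p_0..q]$. If $I$ is bounded above, take prefixes of one walk to its upper end. Otherwise, repeat a climbing segment as in Step 2, now in the finite digraph $G$.

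Let $p$ be the minimum of $p_0$ and the heights on the fixed walks. Stop a walk from $(\mathbf a,0)$ at its first visit to height $p$, say at $(\mathbf u,p)$. Let $q$ be the greatest height on this walk and on the fixed walks. Then $(\mathbf b,h)$ reaches some $(\mathbf v,q)$ within $G[p..q]$. Each $G_i[p..q]$ now connects $(u_i,p)$ to $(v_i,q)$, through $(a_i,0)$ and $(b_i,h)$. Step 1 connects $(\mathbf u,p)$ to $(\mathbf v,q)$, as required.

**Step 4: the algorithm.**

Compute $I(\mathbf a)$ and $I(\mathbf b)$. Unless both equal $\mathbb Z$, at most one $h$ satisfies $I(\mathbf a)=I(\mathbf b)+h$, and it has $|h|\le2N$. Test the remaining condition of Step 3 by one-counter reachability.

If both intervals equal $\mathbb Z$, the set of suitable $h$ for factor $i$ is empty or has the form $h_i+g_i\mathbb Z$. Here $h_i$ is the net length (forward minus backward arcs) of any walk from $a_i$ to $b_i$. The number $g_i\ge0$ is the greatest common divisor of the net lengths of the fundamental cycles of their component. Both are computable from a spanning tree. By the generalized Chinese remainder theorem, these sets have a common element if and only if they intersect pairwise, which can be checked in polynomial time. ∎
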